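\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\bs}{\boldsymbol}

\title{Isotonic Distributional Regression\\ for Arbitrary Partial Orders in Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isotonic distributional regression for $n$ observations can be computed exactly in time $O(n^{8/3}\log^4 n)$, whatever the partial order on the covariates. Treating the thresholds separately takes cubic time for dense orders, even with a linear-time solver. The improvement rests on a quantitative stability property of antitonic least squares fits, combined with the fact that all fitted values are fractions with denominator at most $n$.

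\paragraph{Keywords:}
Farey fractions, monotone regression, partial order, sequential computation

\paragraph{AMS subject classifications:}
62G08, 62-08, 68Q25
\end{abstract}

\section{Introduction}

Let $V=\{1,\ldots,n\}$ with $n\ge2$, and let $E$ be any set of ordered pairs of different elements of $V$, called edges. A vector $\bs f\in\R^n$ is antitonic if $f_i\ge f_j$ for all $(i,j)\in E$. For $\bs z\in\R^n$, put
\begin{equation}\label{eq:A}
 A(\bs z)\ :=\ \mathop{\rm arg\,min}_{\bs f\ \text{antitonic}}\ \sum_{v=1}^n (z_v-f_v)^2 .
\end{equation}
The task is to compute $A(\bs z^{(k)})$ for $k=0,\ldots,n$, where $z^{(k)}_v:=1_{[v\le k]}$. We show that $O(n^{8/3}\log^4n)$ operations suffice for every $E$ (Theorem~\ref{thm:main}). Thus one fit costs $O(n^{5/3}\log^4 n)$ operations on average, although it may have to satisfy of the order of $n^2$ constraints.

This task is isotonic distributional regression \citep{MD,HZG}. The data are pairs $(X_v,Y_v)\in\XX\times\R$, numbered such that $Y_1\le\cdots\le Y_n$, and $\XX$ carries a partial order or another binary relation $\preceq$. The conditional distribution functions $F_x$ of the response are estimated under the restriction that $F_x\ge F_{x'}$ for $x\preceq x'$. Take
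\[
 E\ =\ \{(i,j): i\ne j,\ \text{and}\ X_i\preceq X_j\ \text{or}\ X_i=X_j\}.
\]
Then the estimator of $F_{X_v}(y)$ is $A_v(\bs z^{(k)})$, where $k$ is the number of responses not exceeding $y$. Here tied covariates are handled by equality constraints, which is equivalent to weighting the distinct covariates by their multiplicities.

The closest earlier work is \citet{HMD}. Their Lemma~2.1 identifies components of the fit which remain unchanged, or remain pooled, when $\bs z$ increases. For total orders they derive from it an abridged pool-adjacent-violators algorithm (PAVA), and they leave open how to accelerate the computation for arbitrary partial orders. For those, the best bound known to us comes from solving $n$ separate problems. One problem with $|E|\ge n$ takes time $O(n|E|\log n)$ by \citet{HQ}. High-accuracy solutions, which can be rounded to exact ones in our setting, take time $|E|^{3/2+o(1)}$ by \citet{KRS} and $|E|^{1+o(1)}$ by \citet{CKLPPS}. A partial order can have $\lfloor n^2/4\rfloor$ constraints none of which follows from the others. Hence the resulting worst-case bound is $n^{3+o(1)}$, and no faster solver for a single problem can lower this exponent. Our bound is an improvement whenever $|E|\ge n^{5/3+\epsilon}$. For orders with a sparse description, such as total orders, the existing methods remain faster.

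Several ingredients of our method have been used before. Forests of active constraints go back to \citet{LG}; see \citet{BC} for active set methods in isotonic regression and \citet{Hoe} for path following by merging and splitting. \citet{DDHPZ} and \citet{RBRS} count fractions to bound the number of levels of a single binary fit. Charging work to the monotone growth of a balanced solution is an idea of \citet{BHR}. Repeated matchings which are rarely separated by query sets are due to \citet{CW}; see \citet{ABM} for their role in matrix-vector multiplication. Tables indexed by pairs of clusters appear in \citet{Fre}. Our main new observation is that the Lagrange multipliers of the current fit provide such matchings for the level sets of \emph{future} fits.

Section~\ref{sec:facts} establishes the required stability properties. Section~\ref{sec:algorithm} describes the algorithm and bounds its running time. It ends with evidence that no comparable algorithm exists for observations with large weights.

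\section{Some facts about forests of active constraints}
\label{sec:facts}

We say that $S\subset V$ \emph{cuts} an edge, or a pair of vertices, if it contains exactly one of its two elements. An edge $(i,j)$ is a \emph{violator} of $S$ if $j\in S$ and $i\notin S$. The average of $\bs z$ over $S\neq\emptyset$ is denoted by $M_S(\bs z)$. A set $T\subset E$ is a forest if it has no cycles when directions are ignored. Its connected components, including isolated vertices, are its trees. Denominators always refer to fractions in lowest terms.

\paragraph{Characterization by multipliers.}
Let $T\subset E$ be a forest, and let $\bs f$ be antitonic and constant on each tree of $T$. Suppose that there are numbers $\lambda_e\ge0$, $e\in T$, such that for all $S\subset V$,
\begin{equation}\label{eq:balance}
 \sum_{v\in S}(f_v-z_v)\ =\sum_{(i,j)\in T:\,i\in S,\,j\notin S}\lambda_{ij}\ -\sum_{(i,j)\in T:\,j\in S,\,i\notin S}\lambda_{ij}.
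\end{equation}
(It suffices to require this for singletons.) Then $\bs f=A(\bs z)$, because every antitonic $\bs g$ satisfies $\sum_v(f_v-z_v)(g_v-f_v)=\sum_{(i,j)\in T}\lambda_{ij}(g_i-g_j)\ge0$. We call $(\bs z,\bs f,T,\bs\lambda)$ a \emph{certificate} and write $f_e$ for the common value of $\bs f$ at the endpoints of $e\in T$.

The first lemma says that a small increase of the fit can only break constraints with small multipliers.

\begin{Lemma}\label{lem:stability}
Let $(\bs z,\bs f,T,\bs\lambda)$ and $(\tilde{\bs z},\tilde{\bs f},\tilde T,\tilde{\bs\lambda})$ be certificates with $\bs z\le\tilde{\bs z}$ and $\bs f\le\tilde{\bs f}$. Let $S$ be a possibly empty union of trees of $\tilde T$ which has no violator in $T$. For an interval $I$, possibly a single point, let $W:=\{v\notin S: f_v,\tilde f_v\in I\}$. Then
\[
 \sum_{e\in T\ \text{\rm cut by}\ W}\lambda_e\ \le\ \sum_{v\in W}(\tilde f_v-f_v).
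\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stability}]
Let $(i,j)\in T$ with $i\in W$. Then $f_i=f_j\le\tilde f_j\le\tilde f_i$, and $j\notin S$ because $(i,j)$ is not a violator of $S$. Hence $j\in W$. By \eqref{eq:balance}, the left-hand side of the assertion therefore equals $\sum_{v\in W}(z_v-f_v)$.

Now let $(i,j)\in\tilde T$ with $j\in W$. Then $f_j\le f_i\le\tilde f_i=\tilde f_j$, and $i\notin S$ because $S$ is a union of trees of $\tilde T$. Hence $i\in W$. Thus \eqref{eq:balance} for the second certificate yields $\sum_{v\in W}\tilde f_v\ge\sum_{v\in W}\tilde z_v\ge\sum_{v\in W}z_v$.
\end{proof}

\paragraph{The special case of binary responses.}
A \emph{state} is a certificate in which all but at most one of the $z_v$ belong to $\{0,1\}$, and each $f_v$ is a fraction in $[0,1]$ with denominator at most $n$. Let $\|y\|$ be the distance from $y$ to the nearest integer, and for an integer $q\ge1$ put
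\[
 \eta_q(y)\ :=\ \min_{b=1,\ldots,q}\|by\| .
\]
An edge $e\in T$ is \emph{$q$-weak} if $4\lambda_e<\eta_q(f_e)$, and \emph{$q$-strong} otherwise. The next two lemmas show that there are few weak edges, and that strong edges are rarely cut.

\begin{Lemma}\label{lem:weak}
Consider a state and a set $K\subset V$ with $\eta_q(f_v)>0$ for all $v\in K$. The number $\nu$ of $q$-weak edges with both endpoints in $K$ satisfies
\[
 \nu\ \le\ \frac{2|K|}{q}+2+2\sum_{e\in T\ \text{\rm cut by}\ K}\frac{\lambda_e}{\eta_q(f_e)} .
\]
In particular, $T$ has at most $2n/q+2$ edges which are $q$-weak.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:weak}]
Remove these $\nu$ edges from the forest induced on $K$. At least $\nu$ components remain. At most $|K|/q$ of them have more than $q$ vertices, and at most one contains a non-binary response. For any other component $P$, with fitted value $\xi$,
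\[
 \Bigl|\sum_{v\in P}(f_v-z_v)\Bigr|\ \ge\ \bigl\||P|\xi\bigr\|\ \ge\ \eta_q(\xi).
\]
By \eqref{eq:balance}, the ratios $\lambda_e/\eta_q(f_e)$ of the edges cut by $P$ add up to at least $1$. We sum over these $P$. A removed edge is counted at most twice and has ratio below $1/4$, while an edge cut by $K$ is counted at most once. Thus
\[
 \nu-\frac{|K|}{q}-1\ \le\ \frac\nu2+\sum_{e\in T\ \text{cut by}\ K}\frac{\lambda_e}{\eta_q(f_e)} .
\]
For the last claim take $K=\{v:\eta_q(f_v)>0\}$. This set cuts no edge of $T$ and contains the endpoints of all $q$-weak edges.
\end{proof}

\begin{Lemma}\label{lem:strong}
For each power of two $q$ there is a non-decreasing function $\phi_q:[0,1]\to[0,Cq\log n]$, with a universal constant $C$, which has the following property. In the setting of Lemma~\ref{lem:stability}, let both certificates be states, and suppose that
\begin{equation}\label{eq:zero}
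 \tilde f_j>f_j\quad\text{whenever $(i,j)\in T$ is cut by $S$ and $\lambda_{ij}=0$.}
\end{equation}
Then the number of $q$-strong edges of $T$ which are cut by $S$ is at most
\[
 \sum_{v=1}^n\bigl(\phi_q(\tilde f_v)-\phi_q(f_v)\bigr)+2\log_2q .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:strong}]
The class of a $q$-strong edge is the smallest $c\in\{1,2,4,\ldots,q\}$ for which it is $c$-strong. We fix $c$ and count the edges of class $c$ cut by $S$.

Let $H:=\lceil\log_2n\rceil$. Call $y\in[0,1]$ a grid point if $\|by\|\in\{0,2^{-1},\ldots,2^{-H}\}$ for some $b\in\{1,\ldots,c\}$. The grid points and the open intervals between them partition $[0,1]$ into $O(c^2\log n)$ cells. Let $\kappa_c(y)$ be the number of cells to the left of the cell of $y$, and let
\[
 \psi_c(y)\ :=\ \int_0^y\frac{du}{\max(\eta_c(u),2^{-H})}
 \ \le\ \sum_{b=1}^c\int_0^1\frac{du}{\max(\|bu\|,2^{-H})}\ =\ O(c\log n).
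\]
Put $\Delta\psi:=\sum_v(\psi_c(\tilde f_v)-\psi_c(f_v))$, and define $\Delta\kappa$ likewise. The set $K$ of all $v$ such that $f_v$ and $\tilde f_v$ lie in different cells satisfies $|K|\le\Delta\kappa$.

Let $S'$ be either $S$ or $\emptyset$. We claim that the edges $e\in T$ cut by $K\cup S'$ have two properties:
\begin{description}
\item[(a)] If $f_e$ is a grid point, then $\lambda_e=0$.
\item[(b)] The sum of $\lambda_e/\eta_c(f_e)$ over the remaining ones is at most $2\Delta\psi$.
\end{description}
Apply Lemma~\ref{lem:stability} to $S'$ and a cell $I$. Then $W=\{v\notin K\cup S':f_v\in I\}$, so an edge with $f_e\in I$ is cut by $W$ if and only if it is cut by $K\cup S'$. If $I$ is a point, the upper bound in that lemma vanishes, which proves~(a). If $I$ is open and contains some $f_e$, then $\|bf_e\|\ne0$ for all $b\le c$, whence $\|bf_e\|\ge1/n\ge2^{-H}$. By continuity, each function $y\mapsto\|by\|$ stays between two consecutive members of $\{2^{-1},\ldots,2^{-H}\}$ on $I$. Therefore $h\le\eta_c\le2h$ on $I$ for some $h\ge2^{-H}$. The contribution of $I$ to the sum in~(b) is at most
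\[
 h^{-1}\sum_{v\in W}(\tilde f_v-f_v)\ \le\ 2\sum_{v\in W}\bigl(\psi_c(\tilde f_v)-\psi_c(f_v)\bigr).
\]
The sets $W$ for different cells are disjoint, and (b) follows.

Now let $e=(i,j)$ be of class $c$ and cut by $S$. Since it is not a violator, $i\in S$ and $j\notin S$.

Suppose first that $j\notin K$. Then $e$ is cut by $K\cup S$. If $f_e$ were a grid point, we would have $\lambda_e=0$ by~(a) and $\tilde f_j=f_j$, contrary to \eqref{eq:zero}. So $e$ appears in the sum in~(b), with a ratio of at least $1/4$. There are at most $8\Delta\psi$ such edges.

Suppose next that $j\in K$. Then $i\in K$, because $f_i=f_j\le\tilde f_j\le\tilde f_i$. For $c=1$, we use that a forest has at most $|K|$ edges within $K$. For $c\ge2$, the edge $e$ is $(c/2)$-weak and lies within $K':=\{v\in K:\eta_{c/2}(f_v)>0\}$. Every edge of $T$ cut by $K'$ is cut by $K$, and $\eta_{c/2}\ge\eta_c$. Hence Lemma~\ref{lem:weak}, together with (a) and (b) for $S'=\emptyset$, bounds the number of these edges by $4|K|/c+2+4\Delta\psi$.

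In total, $S$ cuts at most $12\Delta\psi+4\Delta\kappa/c+2\cdot1_{[c\ge2]}$ edges of class $c$. The assertion holds with $\phi_q:=\sum_{c=1,2,4,\ldots,q}(12\psi_c+4\kappa_c/c)$.
\end{proof}

\section{A sequential algorithm for arbitrary orders}
\label{sec:algorithm}

We first reduce the task to $O(n^2)$ searches for a violator and $O(n^2)$ simple operations on a forest. Then we show that each of them takes $O(n^{2/3}\log^4n)$ time on average.

\subsection{Pooling, raising and splitting}

\paragraph{The procedure.}
The algorithm maintains a state $(\bs z,\bs f,T,\bs\lambda)$. Consider a tree with fitted value $\alpha$ and a chosen root. For an edge $e=(i,j)$ of this tree, let $D_e$ be the set of vertices separated from the root by $e$, and call $e$ \emph{outward} if $j\in D_e$. On this tree, \eqref{eq:balance} is equivalent to $\alpha$ being the average of $\bs z$ together with
\begin{equation}\label{eq:lambda}
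 \lambda_e\ =\ \begin{cases}|D_e|\,(M_{D_e}(\bs z)-\alpha)&\text{if $e$ is outward,}\\
 |D_e|\,(\alpha-M_{D_e}(\bs z))&\text{otherwise.}\end{cases}
\end{equation}

\noindent
Initialization: Set $\bs z\leftarrow\bs0$, $\bs f\leftarrow\bs0$ and $T\leftarrow\emptyset$.

\smallskip\noindent
Induction step, for $k=1,\ldots,n$: At its start, $\bs z=\bs z^{(k-1)}$. Throughout the step, $R$ denotes the current tree containing $k$, rooted at $k$, and $\alpha$ denotes its value. While $z_k<1$, perform a \emph{round} consisting of three parts.
\begin{description}
\item[Pool.] Search for a violator $(i,j)\in E$ of
\[
 S\ :=\ R\cup\{v:f_v>\alpha\}.
\]
If there is one, add it to $T$ with multiplier $0$, and search again with the enlarged $R$.
\item[Raise.] Let $\alpha'$ be the smallest of the following numbers: $M_R(\bs z^{(k)})$, the averages $M_{D_e}(\bs z)$ for the outward edges $e$ of $R$, and the values $f_v>\alpha$. Increase $z_k$ by $|R|(\alpha'-\alpha)$, set $f_v\leftarrow\alpha'$ on $R$, and let the multipliers follow \eqref{eq:lambda}.
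\item[Split.] Delete from $T$ all edges with multiplier $0$.
\end{description}
When $z_k=1$, output $\bs f$.

\begin{Lemma}\label{lem:count}
The procedure has the following properties.
\begin{description}
\item[(i)] It maintains a state, $\bs z$ and $\bs f$ never decrease, and $\alpha'>\alpha$ in each round. Step $k$ terminates with $\bs f=A(\bs z^{(k)})$.
\item[(ii)] For each $q\ge1$, at most $nq$ poolings in total take place at values $\alpha$ with denominator at most $q$.
\item[(iii)] There are at most $n^2$ poolings, $n^2$ deletions and $2n^2+n$ rounds, and thus $O(n^2)$ searches.
\end{description}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:count}]
A violator $(i,j)$ of $S$ satisfies $\alpha\ge f_i\ge f_j\ge\alpha$. So $j\in R$, and the edge joins $R$ to another tree with value $\alpha$. Hence pooling preserves the state. The new edges are not outward, and all older edges have positive multipliers because of the previous split. Moreover, $\alpha=M_R(\bs z)<M_R(\bs z^{(k)})\le1$. This shows that $\alpha<\alpha'\le1$.

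After pooling, $S$ has no violator. Thus any edge $(i,j)$ with $j\in R$ and $i\notin R$ has $f_i\ge\alpha'$, and raising keeps $\bs f$ antitonic. No set $D_e$ contains $k$, so the multipliers \eqref{eq:lambda} remain non-negative, and $\alpha'$ has denominator at most $n$. The new $z_k$ is at most $1$, with equality if and only if $\alpha'=M_R(\bs z^{(k)})$. Since $\alpha$ increases strictly within a finite set, (i) follows.

As to (ii), fix $\alpha\in[0,1)$ with denominator $d$. A tree joined to $R$ at this value has binary responses with average $\alpha$, so it has at least $d$ vertices. They stay in $R$ until they are raised above $\alpha$. Hence all trees ever joined at $\alpha$ are disjoint, and there are at most $n/d$ of them. At most $d$ fractions in $[0,1)$ have denominator $d$, and summing over $d\le q$ gives~(ii).

Taking $q=n$ bounds the number of poolings and hence of deletions. A round which neither ends its step nor deletes an edge has $\alpha'=f_v>\alpha$ for some $v$. This $f_v$ has not yet been changed in step $k$, because all changed components are at most $\alpha$. So $\alpha'$ is a component of $A(\bs z^{(k-1)})$, which happens at most $n$ times in step $k$.
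\end{proof}

\paragraph{Numerical example.}
Let $n=5$ and $E=\{(3,1),(4,1),(5,1),(4,2),(5,2)\}$. Step~1 pools $\{1,3,4,5\}$ and raises it to $1/4$. In step~2, the first round raises $\{2\}$ to $1/4$. The second round pools along $(5,2)$, say. Now $(5,1)$ is outward with $D_{(5,1)}=\{1,3,4\}$, so it is deleted at the value $1/3$. In the third round, the search finds the violator $(4,2)$ of $\{2,5\}$, and all components rise to $2/5$. Without the edge $(4,2)$, the result would have been $(1/3,1/2,1/3,1/3,1/2)$. Finding such edges quickly, or excluding their existence, is the main difficulty.

\subsection{Searching for violators}

\paragraph{Pairings.}
An Euler tour of a tree is a closed walk which traverses each edge once in each direction. We record it as a list of these traversals, in which each vertex is entered once, at a place where the walk visits it. The \emph{tour list} of a state is the concatenation of tours of all its trees, ordered by non-increasing value. It has at most $3n$ entries.

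Let $q$ be a power of two and $U\subset V$. Break the tour list at both traversals of each $q$-weak edge, and at both ends of each tree with more than $q$ vertices. By Lemma~\ref{lem:weak}, this gives at most $6n/q+5$ segments. Within each segment, pair the first element of $U$ with the second, the third with the fourth, and so on. We call the result a \emph{$q$-pairing} of $U$. It leaves at most $6n/q+5$ elements of $U$ unpaired.

\begin{Lemma}\label{lem:pairing}
Number the searches chronologically. For each power of two $q$ there are numbers $0\le\Theta_q(1)\le\Theta_q(2)\le\cdots$, all of size $O(nq\log n)$, with the following property. Let a $q$-pairing be formed from the state at search $\sigma$, with forest $T$. If the set $S$ at a search $\tilde\sigma\ge\sigma$ has no violator in $T$, then the number of pairs cut by $S$ is at most
\[
 \Theta_q(\tilde\sigma)-\Theta_q(\sigma)+4\log_2q+3 .
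\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pairing}]
For a search in step $k$ with current fit $\bs f$, let
\[
 \Theta_q\ :=\ 2\sum_{v}\phi_q(f_v)+2k+2p_q ,
\]
where $p_q$ counts the earlier poolings at values with denominator at most $q$. Monotonicity and the size bound follow from Lemmas~\ref{lem:strong} and~\ref{lem:count}.

The stretches of the tour list between the two members of a pair are disjoint for different pairs. If $S$ cuts a pair, its stretch contains one of two things:
\begin{description}
\item[(a)] a traversal of a $q$-strong edge of $T$ which is cut by $S$;
\item[(b)] a junction between two consecutive trees of $T$, each with at most $q$ vertices, whose union meets both $S$ and $V\setminus S$.
\end{description}

For (a) we apply Lemma~\ref{lem:strong} to the states at $\sigma$ and $\tilde\sigma$. The set $S$ is a union of trees of the latter. To verify \eqref{eq:zero}, note that an edge with multiplier $0$ at search $\sigma$ was added in the same round and lies within $R$. If $\tilde\sigma$ belongs to that round, too, the edge lies within $S$. Otherwise its endpoints have been raised. As each edge is traversed twice, there are at most $2\sum_v(\phi_q(\tilde f_v)-\phi_q(f_v))+4\log_2q$ traversals of type~(a).

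For (b), call a tree of $T$ touched if it meets $R$ at some time from $\sigma$ to $\tilde\sigma$. An untouched tree keeps its edges and its value. It lies inside $S$ if this value exceeds the current $\alpha$, and outside $S$ otherwise. Since the trees were sorted, at most one junction of type~(b) lies between two untouched trees. A tree with at most $q$ vertices is first touched because it is $R$ at search $\sigma$, or because it becomes $R$ at the start of a step, or because it is pooled at a value with denominator at most $q$. Hence the number of touched trees of this size is at most $1$ plus the increment of $k+p_q$. Each of them takes part in at most two junctions. Adding up gives the claim.
\end{proof}

\paragraph{A hierarchy of blocks.}
Let $N_\ell:=(3/4)^\ell n$, and let $L=O(\log n)$ be the smallest non-negative integer with $N_L<20$. For $1\le\ell\le L$, let $q_\ell$ be the smallest power of two with $q_\ell\ge24n/N_{\ell-1}$. Then
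\begin{equation}\label{eq:q}
 q_\ell N_\ell\le36n,\qquad q_\ell\le3n,\qquad\sum_{\ell=1}^Lq_\ell=O(n).
\end{equation}
We maintain successively coarser partitions $\PP_0,\ldots,\PP_L$ of $V$ into blocks, each with a representative element. The blocks of $\PP_0$ are the singletons.

To \emph{build level} $\ell\ge1$, form a $q_\ell$-pairing of the representatives of $\PP_{\ell-1}$ from the current state. Store it together with a copy $T_\ell$ of the current forest. Two paired blocks become the children of one block of $\PP_\ell$, and an unpaired block becomes an only child. A new block takes over the representative of a child. By induction $|\PP_\ell|\le N_\ell$, because
\[
 |\PP_\ell|\ \le\ \tfrac12\bigl(N_{\ell-1}+6n/q_\ell+5\bigr)\ \le\ \tfrac12\bigl(1+\tfrac14+\tfrac14\bigr)N_{\ell-1}.
\]
So there are at most $4n$ blocks altogether.

Building a level takes time $O(n\log n)$. Indeed, the multipliers are needed only here, and they are obtained from \eqref{eq:lambda} in linear time. The minimum defining $\eta_q(f_e)$ is attained at the denominator of a continued fraction convergent of $f_e$ \citep{Khi}, so Euclid's algorithm finds it in time $O(\log n)$.

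For every ordered pair $(P,P')$ of blocks, of equal or different levels, a table stores one edge of $E\cap(P\times P')$, or records that there is none. An entry involving a block of positive level is determined by the at most two entries for its children. The levels $\ell,\ldots,L$ have at most $4N_\ell$ blocks. After rebuilding them, the table can therefore be updated in time $O(nN_\ell)$.

\paragraph{The search.}
All levels are built at the first search. With $\rho:=\lceil n^{1/3}+4\log_2(3n)+3\rceil$, each search proceeds as follows.
\begin{enumerate}
\item If one of $T_1,\ldots,T_L$ contains a violator of $S$, return it.
\item If $S$ cuts more than $\rho$ pairs at some level, let $\ell$ be the lowest such level, and rebuild the levels $\ell,\ldots,L$.
\item List the pairs cut by $S$ at all levels. Mark the blocks formed from these pairs, and all their ancestors. Let $\mathcal Q$ consist of the unmarked blocks which have a marked parent or belong to $\PP_L$.
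\item Test which representatives of blocks in $\mathcal Q$ lie in $S$. Look up all entries $(P,P')$ with $P,P'\in\mathcal Q$, $P\cap S=\emptyset$ and $P'\subset S$. Return an edge if one is found, and otherwise report that $S$ has no violator.
\end{enumerate}

By induction on the level, an unmarked block lies entirely inside or entirely outside $S$: this holds for its children, and their representatives are on the same side. Since $\mathcal Q$ is a partition of $V$, the search is correct.

The set $S$ has no violator in the current forest. So Lemma~\ref{lem:pairing} with $\tilde\sigma=\sigma$ shows that it cuts at most $\rho$ pairs at a freshly built level. After the second instruction, this bound thus holds at all levels. At most $\rho L^2$ blocks are marked, and
\begin{equation}\label{eq:Q}
 |\mathcal Q|\ \le\ 2\rho L^2+20\ =\ O(n^{1/3}\log^2n).
\end{equation}

If a rebuild starts at level $\ell$, then $S$ has no violator in $T_\ell$ and cuts more than $\rho$ pairs at this level. By Lemma~\ref{lem:pairing}, $\Theta_{q_\ell}$ has increased by more than $n^{1/3}$ since level $\ell$ was last built. Consequently,
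\begin{equation}\label{eq:rebuilds}
 \#\{\text{rebuilds starting at level }\ell\}\ =\ O(n^{2/3}q_\ell\log n).
\end{equation}

\subsection{Maintaining the forest}

The remaining work involves only forests and pairings. We use the Euler tour representation of \citet{HK} and two-dimensional range trees \citep[Chapter~5]{BCKO}. For $O(n)$ points in the plane, a range tree provides canonical subsets of total size $O(n\log^2n)$ and can be built within that time. The points in any axis-parallel rectangle form a disjoint union of $O(\log^2n)$ canonical subsets, which are found in time $O(\log^2n)$.

\begin{Lemma}\label{lem:forest}
Let $O(\log n)$ lists of $O(n)$ ordered pairs of vertices be given. Each of the following operations can be carried out in amortized time $O(n^{2/3}\log^3n)$.
\begin{description}
\item[(i)] Insert or delete an edge of $T$, change the value of $R$, pass to the next $k$, or find the smallest fitted value above $\alpha$.
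\item[(ii)] For each list, report its pairs $(i,j)$ with $j\in S$ and $i\notin S$, stopping after $\rho+1$ of them. Test $O(\rho L^2+1)$ given vertices for membership in $S$.
\item[(iii)] For the tree with a given root, compute the average of $\bs z^{(k)}$ and find an outward edge minimizing $M_{D_e}(\bs z^{(k)})$, if there is one.
\end{description}
Setting up the data structure, or replacing the lists, takes time $O(n\log^3n)$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:forest}]
We take a snapshot of the tour list after every $B:=\lceil n^{1/3}\rceil$ operations, and whenever the lists are replaced. For each position $a$, we store the vector $\bs s(a)\in\mathbb Z^2$ consisting of the number of vertex entries up to $a$ and the sum of $\bs z^{(k)}$ over them. Together with the structures described below, a snapshot costs $O(n\log^3n)$, which is within the stated bounds.

The tour of a tree involved in an operation of type (i) or (iii) since the snapshot is stored as a sequence of \emph{runs}. A run is an interval of snapshot positions or a single new entry. To root a tour at a vertex, rotate it so that it starts with the entry of this vertex. To insert an edge, root the two tours at its endpoints and concatenate them with two new traversals. To delete an edge, remove its two traversals and detach the stretch between them. Upon passing to the next $k$, make its entry a run of its own, with response $1$. Each of these changes creates $O(1)$ runs and takes time $O(B)$.

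Thus there are $O(B)$ runs, and all other trees occupy $O(B)$ intervals of positions, still sorted by value. Scanning the runs and using binary search in these intervals yields the smallest value above $\alpha$. This settles~(i). In the same way we represent $S$ and $V\setminus S$ by $O(B)$ sorted intervals of snapshot positions, in time $O(B\log n)$.

For (ii), a membership test is now a binary search. Each list is stored in a range tree, with the positions of $i$ and $j$ as coordinates. The pairs to be reported lie in $O(B^2)$ rectangles. The time for all lists is $O(B^2\log^3n+\rho\log n)$.

For (iii), root the tour at the given vertex and compute the prefix sums at the ends of its runs. This gives the average. An edge $e=(i,j)$ is outward if and only if its traversal from $i$ to $j$ precedes the reverse one, and $D_e$ consists of the vertex entries between the two. The at most $B$ edges inserted since the snapshot are examined directly. For an older edge, let $a_e$ and $b_e$ be the snapshot positions of these two traversals, lying in runs $J$ and $J'$. Then $e$ is outward if and only if $J$ precedes $J'$, or $J=J'$ and $a_e<b_e$. Within a run, the current prefix sums differ from $\bs s$ by a constant vector. Hence, for outward edges,
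\[
 \Bigl(|D_e|,\sum_{v\in D_e}z^{(k)}_v\Bigr)\ =\ \bs s(b_e)-\bs s(a_e)-\bs u(J,J')
\]
with a known vector $\bs u(J,J')$ depending only on the two runs.

At the snapshot, we store the points $(a_e,b_e)$ in two range trees, according to the sign of $b_e-a_e$. For each canonical subset we store the convex hull of its vectors $\bs s(b_e)-\bs s(a_e)$. The older outward edges then form $O(\log^2n)$ canonical subsets for each of $O(B^2)$ rectangles $J\times J'$. Deleted edges do not appear, since their traversals belong to no run. Within one such subset, the smallest average is the slope of the lower tangent from $\bs u(J,J')$ to the hull. This point lies strictly to the left of the hull, because $|D_e|\ge1$, and binary search finds the tangent in time $O(\log n)$. The total is $O(B^2\log^3n)$.
\end{proof}

\subsection{Consequences for isotonic distributional regression}

Time is measured in operations on integers with $O(\log n)$ bits.

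\begin{Theorem}\label{thm:main}
For every set $E$ of edges, the vectors $A(\bs z^{(0)}),\ldots,A(\bs z^{(n)})$ can be computed exactly and deterministically in time $O(n^{8/3}\log^4n)$ and space $O(n^2)$. In particular, these bounds hold for the isotonic distributional regression of $n$ observations under any binary relation $\preceq$, after $O(n^2)$ evaluations of $\preceq$. Ties among covariates and among responses are allowed.
\end{Theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Correctness follows from Lemma~\ref{lem:count}. We apply Lemma~\ref{lem:forest} with the forests $T_1,\ldots,T_L$ and the $L$ pairings as lists, entering each pair of a pairing in both orders. Apart from rebuilds, marking and table lookups, a search then needs $O(1)$ operations of that lemma. So do a pooling and a raise, because $\bs z$ and $\bs z^{(k)}$ agree on the sets $D_e$.

After a raise, the edges with multiplier $0$ are precisely the outward edges of $R$ with $M_{D_e}(\bs z)=\alpha'$. Operation~(iii) finds such an edge $(i,j)$ if one exists. We delete it and treat both parts in the same way, with $j$ as the root of the detached part. This changes neither the multipliers of the other edges nor their being outward, and \eqref{eq:lambda} remains valid in both parts. So a split with $d$ deletions needs $O(1+d)$ operations. By Lemma~\ref{lem:count}, there are $O(n^2)$ operations in all, at a total cost of $O(n^{8/3}\log^3n)$.

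By \eqref{eq:Q}, marking and table lookups cost $O(n^{2/3}\log^4n)$ per search, hence $O(n^{8/3}\log^4n)$ in total.

By \eqref{eq:q} and \eqref{eq:rebuilds}, the table updates cost
\[
 O\Bigl(\sum_{\ell=1}^Ln^{2/3}q_\ell\log n\cdot nN_\ell\Bigr)\ =\ O(n^{8/3}\log^2n).
\]
There are $O(n^{5/3}\log n)$ rebuilds, and each needs a further $O(n\log^3n)$ operations to form the pairings and replace the lists. This contributes $O(n^{8/3}\log^4n)$.

Finally, the initial table and the output take time and space $O(n^2)$, and all other structures take space $O(n\log^2n)$. The algorithm only computes with ratios of integers bounded by a fixed power of $n$.
\end{proof}

\paragraph{The role of the weights.}
Lemmas~\ref{lem:weak}, \ref{lem:strong} and~\ref{lem:count} use that all observations in \eqref{eq:A} have the same weight. The next result indicates that some restriction on the weights is necessary.

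\begin{Proposition}\label{prop:weights}
Suppose that an algorithm computes the isotonic distributional regression of $n$ observations with weights in $\{1,\ldots,n^3\}$ in time $\tau(n)$, for every partial order without a chain of three elements. Then one call of it and $O(p^2)$ further operations decide whether a graph with $p$ vertices contains a triangle, in total time $\tau(8p)+O(p^2)$.
\end{Proposition}

Our algorithm is combinatorial in the usual informal sense that it does not rely on fast matrix multiplication. A combinatorial algorithm with $\tau(n)=O(n^{3-\epsilon})$ would refute the combinatorial Boolean matrix multiplication conjecture, see \citet{VW}. The best combinatorial bound for triangle detection known to us is $p^3/2^{\Omega(\sqrt{\log p})}$ \citep{CLW}.

\begin{proof}[\bf Proof of Proposition~\ref{prop:weights}]
For each vertex $r\in\{1,\ldots,p\}$, take six covariates $a_r,b_r,b_r',c_r,c_r',d_r$. The non-trivial relations are $b_r'\preceq b_r$ and $c_r'\preceq c_r$ for all $r$, and
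\[
 b_u'\preceq a_v,\qquad c_u'\preceq b_v,\qquad d_u\preceq c_v\qquad\text{for adjacent $u,v$.}
\]
No covariate occurs on both sides, so this is a partial order of the required type. Let $\delta:=1/(40p^3)$. Each of $a_r,d_r$ carries two observations of total weight $4/\delta\le(8p)^3$, and every other covariate carries one observation of weight $1$. We choose responses and integer weights such that, at the threshold $s\in\{1,\ldots,p\}$, the weighted empirical distribution functions take the values $z(b_r)=z(c_r)=1$, $z(b_r')=z(c_r')=0$,
\[
 z(a_r)=\begin{cases}\frac12+2r\delta,&r\le s,\\0,&r>s,\end{cases}\qquad
 z(d_r)=\begin{cases}1,&r<s,\\\frac12+(2r-1)\delta,&r\ge s.\end{cases}
\]
This is possible because each of them is non-decreasing in $s$ and takes at most one value in $(0,1)$, which is a multiple of $\delta$. Note that $z(a_u)>z(d_v)$ only if $u=v=s$.

Let $Q_s$ be the minimal weighted sum of squares of $z-f$ over antitonic functions $f$ on the $6p$ covariates. With $g:=f-1/2$, each of the $2p$ pairs $(x,x')=(b_r,b_r')$ or $(c_r,c_r')$ contributes
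\[
 \tfrac12+\bigl(f(x')-f(x)\bigr)+g(x)^2+g(x')^2 ,
\]
and its gap $f(x')-f(x)$ is non-negative.

Suppose that $s$ lies in no triangle. Put $f=z$ at all $a_r$ and $d_r$. Let $f(b_u)=f(b_u')$ be the maximum of $1/2$ and of $z(a_v)$ over the neighbours $v$ of $u$. Let $f(c_u)=f(c_u')$ be the maximum of $1/2$ and of $f(b_v)$ over these neighbours. This $f$ is antitonic, so $Q_s\le p+4p(2p\delta)^2=p+2\delta/5$.

Suppose that $s,u,v$ form a triangle. For antitonic $f$, the difference $f(a_s)-f(d_s)$ is at most the sum of the gaps of $(b_u,b_u')$ and $(c_v,c_v')$, whereas $z(a_s)-z(d_s)=\delta$. Either these gaps add up to at least $\delta/2$, or the absolute residuals at $a_s$ and $d_s$ do. In the latter case the residuals contribute at least $(4/\delta)\delta^2/8=\delta/2$. Hence $Q_s\ge p+\delta/2$.

It thus suffices to evaluate $Q_1,\ldots,Q_p$ to within $\delta/40$ from the output, which takes $O(p^2)$ operations.
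\end{proof}

Theorem~\ref{thm:main} is a worst-case asymptotic statement, and we have not studied running times in practice. The output consists of about $n^2$ numbers. Whether the exponent $8/3$ can be lowered to $2$ remains open.

\begin{thebibliography}{99}

\bibitem[Anand et~al.(2025)]{ABM}
Anand, E., van den Brand, J. and McCarty, R. (2025). The structural complexity of matrix-vector multiplication. arXiv:2502.21240.

\bibitem[de Berg et~al.(2008)]{BCKO}
de Berg, M., Cheong, O., van Kreveld, M. and Overmars, M. (2008). \emph{Computational Geometry: Algorithms and Applications}, 3rd ed. Springer.

\bibitem[Bernstein et~al.(2019)]{BHR}
Bernstein, A., Holm, J. and Rotenberg, E. (2019). Online bipartite matching with amortized $O(\log^2n)$ replacements. \emph{J. ACM} 66(5).

\bibitem[Best and Chakravarti(1990)]{BC}
Best, M.~J. and Chakravarti, N. (1990). Active set algorithms for isotonic regression; a unifying framework. \emph{Math. Program.} 47, 425--439.

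\bibitem[Chazelle and Welzl(1989)]{CW}
Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.} 4, 467--489.

\bibitem[Chen et~al.(2022)]{CKLPPS}
Chen, L., Kyng, R., Liu, Y.~P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. \emph{Proc. 63rd FOCS}, 612--623.

\bibitem[Cui et~al.(2026)]{CLW}
Cui, P., Liu, Y. and Woodruff, D.~P. (2026). Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time. arXiv:2611.06717.

\bibitem[Dimitriadis et~al.(2023)]{DDHPZ}
Dimitriadis, T., D\"umbgen, L., Henzi, A., Puke, M. and Ziegel, J. (2023). Honest calibration assessment for binary outcome predictions. \emph{Biometrika} 110, 663--680.

\bibitem[Frederickson(1985)]{Fre}
Frederickson, G.~N. (1985). Data structures for on-line updating of minimum spanning trees, with applications. \emph{SIAM J. Comput.} 14, 781--798.

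\bibitem[Henzi et~al.(2021)]{HZG}
Henzi, A., Ziegel, J.~F. and Gneiting, T. (2021). Isotonic distributional regression. \emph{J. R. Stat. Soc. B} 83, 963--993.

\bibitem[Henzi et~al.(2022)]{HMD}
Henzi, A., M\"osching, A. and D\"umbgen, L. (2022). Accelerating the pool-adjacent-violators algorithm for isotonic distributional regression. \emph{Methodol. Comput. Appl. Probab.} 24, 2633--2645. arXiv:2006.05527.

\bibitem[Henzinger and King(1999)]{HK}
Henzinger, M.~R. and King, V. (1999). Randomized fully dynamic graph algorithms with polylogarithmic time per operation. \emph{J. ACM} 46, 502--516.

\bibitem[Hochbaum and Queyranne(2003)]{HQ}
Hochbaum, D.~S. and Queyranne, M. (2003). Minimizing a convex cost closure set. \emph{SIAM J. Discrete Math.} 16, 192--207.

\bibitem[Hoefling(2010)]{Hoe}
Hoefling, H. (2010). A path algorithm for the fused lasso signal approximator. \emph{J. Comput. Graph. Statist.} 19, 984--1006.

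\bibitem[Khinchin(1964)]{Khi}
Khinchin, A.~Ya. (1964). \emph{Continued Fractions}. University of Chicago Press.

\bibitem[Kyng et~al.(2015)]{KRS}
Kyng, R., Rao, A. and Sachdeva, S. (2015). Fast, provable algorithms for isotonic regression in all $\ell_p$-norms. arXiv:1507.00710.

\bibitem[Lerchs and Grossmann(1965)]{LG}
Lerchs, H. and Grossmann, I.~F. (1965). Optimum design of open-pit mines. \emph{Trans. CIM} 68, 17--24.

\bibitem[M\"osching and D\"umbgen(2020)]{MD}
M\"osching, A. and D\"umbgen, L. (2020). Monotone least squares and isotonic quantiles. \emph{Electron. J. Stat.} 14, 24--49.

\bibitem[Rossellini et~al.(2026)]{RBRS}
Rossellini, R., Barber, R.~F., Ren, Z. and Soloff, J.~A. (2026). An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301.

\bibitem[Vassilevska Williams and Williams(2018)]{VW}
Vassilevska Williams, V. and Williams, R.~R. (2018). Subcubic equivalences between path, matrix, and triangle problems. \emph{J. ACM} 65(5).

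\end{thebibliography}

\end{document}
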